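# Performative Risk Control under Unknown Reaction Times: A Square-Root Law for Safe and Tight Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Performative risk control relaxes a decision threshold step by step, keeps every deployment below a risk level $\alpha$, and ends within any prescribed $\varepsilon$ of that level. Its analysis assumes that the population has finished reacting before the next sample is drawn. We ask what survives when the reaction time is unknown. Let $\gamma$ be the total sensitivity of the population to present and past thresholds, and let $\omega$ bound its sensitivity to any single round in the distant past. We show that the best attainable tightness is of order $\sqrt{\gamma\omega}$. A finite-sample procedure that knows no bound on the population's memory is safe in every round and attains every $\varepsilon>\sqrt{2\gamma\omega}$. No procedure attains a nontrivial $\varepsilon\le\sqrt{\gamma\omega}/200$, even with randomization, exact observations and unlimited time. If older thresholds never matter more than newer ones, every $\varepsilon$ is attainable. The optimal number of threshold changes is then $\Theta(\gamma^2/\varepsilon^2)$, compared with $O(\gamma/\varepsilon)$ when the memory is known.

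## 1 Introduction

Risk control turns a blackbox model into a reliable decision rule by calibrating one threshold (Bates et al., 2021). When people respond to the rule, the threshold changes the distribution on which it was calibrated (Perdomo et al., 2020). Li, Chen, Mao, Lei and Deng (2025) handle this feedback with *Performative Risk Control* (PRC). Starting from a threshold with zero loss, PRC moves through increasingly lenient thresholds, all of them safe, and stops when the risk is within $\varepsilon$ of the target. A bound on the *size* of the population's response lets $\varepsilon$ tend to zero as the sample grows.

The *timing* of the response plays no role in that analysis. Yet a loan applicant may act on approval criteria that are years old. If the delay exceeds the length of the calibration, PRC sees no response at all, and the response arrives after it has stopped. Waiting between updates solves the problem only if one knows how long to wait. We therefore ask:

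*Can calibration be always safe and eventually tight when the reaction time is unknown?*

One might expect an easy positive answer, since the zero-loss threshold is always available as an emergency stop. However, an emergency stop is itself a large policy change, and the population may react to it much later.

**Formalizing our goal.** We rescale the threshold $\lambda$ to a leniency
$$x=\frac{\lambda_{\rm safe}-\lambda}{\lambda_{\rm safe}-\lambda_{\min}}\in[0,1].$$
Round $t\ge1$ deploys $x_t$, and $x_t=0$ for $t\le0$. The data distribution $\mathcal D(h_t)$ depends on the history $h_t=(x_t,x_{t-1},\dots)$. The current and steady-state risks are
$$R_t(x)=\mathbb E_{z\sim\mathcal D(h_t)}\,\ell(z,x),\qquad R(x)=\mathbb E_{z\sim\mathcal D(x,x,\dots)}\,\ell(z,x).$$

**Definition 1.1.** A run is *safe* if $R_t(x_t)\le\alpha$ for all $t\ge1$. It is *$\varepsilon$-tight* if $x_t$ converges to some $\hat x$ with $R(\hat x)\ge\alpha-\varepsilon$ or $\hat x=1$. A procedure is *$(\alpha,\varepsilon,\delta)$-valid* on a class of populations if, for each of them, its run is safe and $\varepsilon$-tight with probability at least $1-\delta$.

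**Our contribution.** We determine, up to an absolute constant, the values of $\varepsilon$ for which a valid procedure exists. The answer does not involve the length of the memory. It involves the largest influence $\omega$ that one remote round can have, and it equals $\Theta(\sqrt{\gamma\omega})$, which can be far larger than $\omega$. We also show that a valid procedure can be forced to retreat almost to the safe threshold $\Omega(\gamma/\varepsilon)$ times. Thus the monotone trajectories of PRC cannot be preserved.

### 1.1 Related Work

**Risk control under performativity.** The closest work is Li et al. (2025). We take from it the safety and tightness requirements, the sensitivity condition on loss distributions, and the idea of reserving a margin for the next shift. Mahrous and Di Pietro (2026) study coverage at a performative equilibrium and find a phase transition at the contraction boundary. Both papers use distribution maps without memory.

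**Stateful performative prediction.** Brown et al. (2022) introduce history-dependent populations, including groups that respond to stale classifiers. Our waiting periods follow their delayed retraining scheme. Ray et al. (2022) and Izzo et al. (2022) optimize long-run loss under gradual adaptation, and Farina and Perdomo (2026) study stability under general history dependence. These works seek stable or optimal models and do not constrain the risk of each round.

**Sequential calibration and safe learning.** Adaptive conformal inference controls the time-averaged error under arbitrary shift (Gibbs and Candès, 2021), so individual rounds may be unsafe. Sui et al. (2015) certify each evaluation of a fixed unknown function. Saligrama (2026) gives information-theoretic obstructions to safe adaptation in control. Our proofs also use two classical devices: showing that a supervisor switches only finitely often (Morse et al., 1992), and altering an environment only after the learner has settled (Gold, 1967). To our knowledge, the square-root law and the quadratic bound on threshold changes are new.

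## 2 Setup

### 2.1 Setting and Notation

Throughout, $0<\varepsilon<\alpha<1$ and $0<\delta<1$. For $\varepsilon\ge\alpha$, staying at $x=0$ is already valid. After choosing $x_t$, the procedure receives $n_t$ i.i.d. samples from $\mathcal D(h_t)$. We write $\hat R_t$ for their empirical risk curve.

**Monotonicity.** As in PRC, the known loss $\ell(z,x)\in[0,1]$ is continuous and nondecreasing in $x$, with $\ell(z,0)=0$. We need no Lipschitz bound on it.

**Sensitivity.** Let $\mathcal D_x(h)$ be the law of $\ell(z,x)$ for $z\sim\mathcal D(h)$, and let $W_1$ be the Wasserstein-1 distance.

**Definition 2.1 (Lag profile).** A summable nonnegative sequence $w=(w_j)_{j\ge0}$ is a *lag profile* of $\mathcal D$ if, for all $x$ and all histories $a,a'\in[0,1]^{\{0,1,\dots\}}$,
$$W_1\big(\mathcal D_x(a),\mathcal D_x(a')\big)\le\sum_{j\ge0}w_j|a_j-a'_j|.$$

We write $w[m,t)=\sum_{m\le j<t}w_j$. The definition implies
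$$|R_t(x)-R_s(x)|\le\sum_{j\ge0}w_j|x_{t-j}-x_{s-j}|.\tag{1}$$

**Assumption 2.2.** For known $\gamma>0$, $\omega\ge0$ and an integer $m_0\ge2$, the population has an unknown lag profile with
$$\sum_{j\ge0}w_j\le\gamma,\qquad w_j\le\omega\quad\text{for all }j\ge m_0.$$
We denote this class by $\mathcal P(\gamma,\omega,m_0)$.

The model of Li et al. has profile $(\gamma,0,0,\dots)$. Taking $\omega=0$ means that the memory is known. Taking $\omega=\gamma$ means that only the total sensitivity is known. For any $\omega>0$, the whole response may occur arbitrarily late.

**Cohorts.** Suppose that a fraction $p_j$ of the population responds to the threshold of $j$ rounds ago, through a map that is $\gamma$-sensitive in the sense of Li et al. By convexity of $W_1$, the sequence $w_j=\gamma p_j$ is a lag profile. Uniform and geometric $p$ give the slow-groups and geometric-decay examples of Brown et al. (2022), started in equilibrium with the safe threshold. Both profiles are nonincreasing.

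### 2.2 Our Desiderata and Significance

**Safety in every round.** No finite quiet period shows that the population has finished reacting. Definition 1.1 therefore covers all rounds, and our procedure keeps monitoring after its threshold has settled.

**Few changes of policy.** Without a bound on the memory, we measure cost by the number of rounds with $x_{t+1}\ne x_t$. This is the analogue of the iteration count of PRC. We want it bounded uniformly over the class, with a settling time that adapts to the true memory.

## 3 Performative Risk Control under Unknown Lags

### 3.1 Our Procedure

The procedure climbs in small steps, waits $m$ rounds between steps, and holds once the estimated risk reaches a target $b$. We call $m$ the *patience*. If the risk drifts too high, the procedure resets to zero. If it drifts too low, the procedure resumes climbing. In both cases the patience becomes the total time elapsed. Each reset also adds $\omega$ to the safety margin permanently, since its echo may arrive in any later round.

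### 3.2 Technical Details

Fix $\varepsilon>\sqrt{2\gamma\omega}$.

**Choice of step and target.** Set
$$\eta=\frac{\varepsilon-\sqrt{2\gamma\omega}}{16},\qquad N=\lceil\gamma/\eta\rceil,\qquad b=\alpha-\varepsilon+4\eta.$$

**Choice of sample size.** Set
$$g_t=\frac{\eta}{\log_2(2t)},\qquad e_t=\frac{g_t-g_{2t}}3,\qquad n_t=\left\lceil\frac{\pi+\ln(t(t+1)/\delta)}{e_t^2}\right\rceil.$$
Both $g_t$ and $e_t$ decrease, and $3e_t\le g_t\le\eta$. The sample size is $\eta^{-2}$ times a polylogarithmic factor in $t/\delta$. The shrinking guard $g_t$ prevents sampling noise from triggering a restart long after the population has settled.

**Algorithm 1.** Initialize $x_1=0$, $k=0$, $m=m_0$, and mode *climb*. In round $t$, deploy $x_t$, compute $\hat R_t$, and apply the first rule whose condition holds.

1. **Reset.** If $\hat R_t(x_t)>\alpha-\eta-k\omega-g_t$, set $x_{t+1}=0$, $k\leftarrow k+1$, $m\leftarrow t$, and mode *climb*.
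2. **Resume.** If the mode is *hold*, $x_t<1$ and $\hat R_t(x_t)<\alpha-\varepsilon+g_t$, set $x_{t+1}=x_t$, $m\leftarrow t$, and mode *climb*.
3. **Step.** If the mode is *climb* and $m$ divides $t$, set
$$x_{t+1}=\max\Big(\{x_t\}\cup\big\{x\in[x_t,\min(1,x_t+1/N)]:\hat R_t(x)\le b\big\}\Big).$$
Switch to *hold* if $x_{t+1}=1$ or $x_{t+1}<x_t+1/N$.
4. **Wait.** Otherwise set $x_{t+1}=x_t$.

### 3.3 Theoretical Guarantees

**Theorem 3.1 (Risk control under unknown lags).** Under Assumption 2.2, let $\varepsilon>\sqrt{2\gamma\omega}$. With probability at least $1-\delta$, Algorithm 1 has all of the following properties.

(i) **Safety.** $R_t(x_t)\le\alpha$ and $R_t(x_{t+1})\le\alpha$ for every $t\ge1$.

(ii) **Few changes.** There are fewer than $4\gamma/\varepsilon$ resets and at most $(4\gamma/\varepsilon+2)(N+2)$ threshold changes.

(iii) **Tightness.** The final threshold $\hat x$ satisfies $R(\hat x)\le\alpha$, and either $R(\hat x)\ge\alpha-\varepsilon$ or $\hat x=1$.

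(iv) **Adaptivity.** If $w[m_0,\infty)\le\eta$, there are at most $N$ changes. If $M\ge m_0$ is an integer with $w[j,\infty)\le e_{2j}$ for all $j\ge M$, then $\hat x$ is chosen by round $4(N+1)^2M$.

For $2\sqrt{\gamma\omega}\le\varepsilon\le\gamma$, we have $N=O(\gamma/\varepsilon)$, so there are $O(\gamma^2/\varepsilon^2)$ changes. If the memory is in fact shorter than $m_0$, there are only $O(\gamma/\varepsilon)$.

The next two theorems show that these bounds have the right order. They use one fixed loss and cover randomized procedures, even those that observe $\mathcal D(h_t)$ exactly.

**Theorem 3.2 (Limit on tightness).** Let $0<\omega\le\gamma$, $m_0\ge2$ and $\delta\le1/40$. If $\varepsilon\le\sqrt{\gamma\omega}/200$, no procedure is $(\alpha,\varepsilon,\delta)$-valid on $\mathcal P(\gamma,\omega,m_0)$. This remains true on the subclass with finitely supported profiles.

**Theorem 3.3 (Number of changes).** Let $\omega>0$, $\varepsilon\le\gamma/32$ and $\delta\le1/40$. Suppose that a procedure is $(\alpha,\varepsilon,\delta)$-valid on the populations that satisfy Assumption 2.2 with $m_0=2$ and a nonincreasing profile. On one such population, with probability at least $1-7\delta$, its threshold

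- falls from above $3/4$ to below $1/32$ at least $\gamma/(128\varepsilon)$ times, and
- changes at least $\gamma^2/(1500\varepsilon^2)$ times.

**Why a square root?** Forcing one retreat uses about $\varepsilon$ of the sensitivity budget, so a population can force about $\gamma/\varepsilon$ retreats. The echo of each can move the risk by $\omega$ per round. If the echoes coincide, the risk moves by $\gamma\omega/\varepsilon$ before the procedure can respond. A margin of $\varepsilon$ absorbs this only when $\varepsilon^2\gtrsim\gamma\omega$. The main work in Theorem 3.2 is to align the echoes using lags fixed in advance, although the procedure may retreat at random times.

**Corollary 3.4.** Let $\delta\le1/40$.

(a) Suppose that we know only $\sum_jw_j\le\gamma$ and $w_j\le\bar w_j$, where $\bar w$ is nonincreasing, $\bar w_0=\bar w_1=\gamma$ and $\bar w_j\to\omega$. The infimum of the values of $\varepsilon$ attainable for every loss lies between $\min\{\alpha,\sqrt{\gamma\omega}/200\}$ and $\sqrt{2\gamma\omega}$. In particular, **arbitrarily tight calibration is possible if and only if $\bar w_j\to0$.**

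(b) Suppose that we know only that $w$ is nonincreasing with sum at most $\gamma$. Then every $\varepsilon>0$ is attainable. For $\varepsilon\le\gamma/32$, the optimal worst-case number of changes is $\Theta(\gamma^2/\varepsilon^2)$.

The envelope in (a) need not be summable, so it need not imply any bound on the reaction time.

## 4 Extension

Li et al. also consider quantile-based risk measures $R_\psi(F)=\int_0^1\psi(p)F^{-1}(p)\,dp$, where $F$ is the loss CDF, $\psi\ge0$ and $\int\psi=1$. The $\beta$-CVaR corresponds to $\psi=\mathbf 1_{(\beta,1]}/(1-\beta)$.

**Theorem 4.1 (Quantile risk).** Let $B=\|\psi\|_\infty<\infty$. Theorem 3.1 holds for $R_\psi$ after replacing $(w,\gamma,\omega)$ by $(Bw,B\gamma,B\omega)$ and using at least $B^2n_t$ samples in round $t$. For the $\beta$-CVaR, Theorems 3.2 and 3.3 hold with $(B\gamma,B\omega)$ in their numerical conditions and bounds. The best attainable CVaR tightness is therefore of order $\min\{\alpha,\sqrt{\gamma\omega}/(1-\beta)\}$.

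## 5 Conclusion

Safe and tight calibration is possible without knowing how long a population remembers. It does require knowing that no single remote round has much influence, and the attainable margin is the geometric mean of that influence and the total sensitivity.

Our results have limitations. The constants in the square-root law do not match, and we do not claim that the settling time in Theorem 3.1(iv) is optimal. The lower bounds concern procedures whose thresholds converge, as those of PRC do. The hard populations also respond nonlinearly to differences between past thresholds, so pure cohort mixtures may admit better guarantees.

## Appendix A Proofs

### A.1 Choice of bounds

Uniform bounds for monotone losses are known (see Nguyen et al., 2024). We prove a version that also covers Section 4.

**Lemma A.1.** With probability at least $1-\delta$, for all $t$ and $x$, the empirical law of $\ell(z,x)$ in round $t$ is within $e_t$ of $\mathcal D_x(h_t)$ in $W_1$. In particular, $\sup_x|\hat R_t(x)-R_t(x)|\le e_t$.

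*Proof.* Condition on the past and on $x_t$, and put $n=n_t$. Let $F_x$ and $\hat F_x$ be the true and empirical loss CDFs. For $v\in[0,1]$, define
$$\Delta(v)=\sup_x|\hat F_x(v)-F_x(v)|,\qquad X_v(z)=\max\{x:\ell(z,x)\le v\}.$$
Since $\ell(z,x)\le v$ exactly when $X_v(z)\ge x$, the quantity $\Delta(v)$ is the Kolmogorov–Smirnov statistic of $X_v$. The DKW inequality $\mathbb P(\Delta(v)>r)\le2e^{-2nr^2}$ (Massart, 1990) gives $\mathbb E\Delta(v)\le\sqrt{\pi/(2n)}$.

The variable $Y=\int_0^1\Delta(v)\,dv$ bounds the $W_1$ error for every $x$. Replacing one sample changes $Y$ by at most $1/n$, so $\mathbb P(Y>\mathbb EY+r)\le e^{-2nr^2}$ (McDiarmid, 1989). Put $\delta_t=\delta/(t(t+1))$. Except with probability $\delta_t$,
$$Y\le\sqrt{\frac{\pi}{2n}}+\sqrt{\frac{\ln(1/\delta_t)}{2n}}\le\sqrt{\frac{\pi+\ln(1/\delta_t)}{n}}\le e_t.$$
Finally, $\sum_t\delta_t=\delta$. ∎

### A.2 Main proofs

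We work on the event of Lemma A.1. We first charge each restart to a window of lags, then count the restarts, and then prove the theorem.

Neither a Reset nor a Resume can precede the first Step, because $\hat R_t(0)=0$. Hence the patience increases whenever it is reassigned. A *climb* starts at initialization, a Reset or a Resume, and lasts until the next Reset or switch to *hold*. A climb with patience $m$ has at most $N$ Steps, all in rounds at most $(N+1)m$.

**Lemma A.2.** Suppose that round $s$ is a Step with patience $m$, that $t>s$, and that $x_{s+1}=\dots=x_t$. Then, for every $x$,
$$|\hat R_t(x)-\hat R_s(x)|\le2\eta+w[m,t).$$

*Proof.* The rounds strictly between $s-m$ and $s$ are Waits, so $x_{s-m+1}=\dots=x_s$. For $j<m$, both $x_{t-j}$ and $x_{s-j}$ therefore belong to $\{x_s,x_{s+1}\}$. These lags contribute at most $\gamma/N\le\eta$ to (1). Lags $j\ge t$ contribute nothing, and the remaining lags contribute at most $w[m,t)$. Estimation adds $e_s+e_t\le\eta$. ∎

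**Lemma A.3.** The counter always satisfies $k<4\gamma/\varepsilon$ and $k\omega\le\sqrt{2\gamma\omega}$, and there are at most $N$ Resumes. Moreover, each Reset or Resume at a round $t$ has a *reference Step* $s<t$, with some patience $m$, such that $x_{s+1}=\dots=x_t$ and $w[m,t)>\eta$.

*Proof.* Put
$$\kappa=\varepsilon-8\eta=\sqrt{2\gamma\omega}+8\eta\ge\varepsilon/2.$$
Let $t_1<t_2<\cdots$ be the Reset rounds, with $t_0=0$. We argue by induction on $k$, the case $k=0$ being trivial. Suppose that the $k$th Reset occurs and that $(k-1)\omega\le\sqrt{2\gamma\omega}$.

Fix $0\le i<k$ and put $t=t_{i+1}$. The Reset condition gives
$$\hat R_t(x_t)>\alpha-2\eta-i\omega>0,$$
so $x_t>0$. The last threshold change was thus made by a Step $s>t_i$, with patience $m\ge t_i$ and $\hat R_s(x_t)\le b$. We take it as the reference Step. Lemma A.2 yields
$$w[t_i,t_{i+1})\ge w[m,t)>\alpha-4\eta-i\omega-b=\kappa-i\omega\ge8\eta.$$
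Summing over these disjoint windows gives
$$\gamma>k\left(\kappa-\frac{(k-1)\omega}{2}\right)\ge\frac{k\kappa}{2}.$$
Hence $k<2\gamma/\kappa\le4\gamma/\varepsilon$ and $k\omega\le2\gamma\omega/\kappa\le\sqrt{2\gamma\omega}$, which closes the induction.

For a Resume at $t$, take the Step $s$ that began the current hold, with patience $m$. Since $x_t<\min(1,x_s+1/N)$, maximality in the Step and continuity give $\hat R_s(x_t)\ge b$. The Resume condition gives $\hat R_t(x_t)<b-3\eta$. By Lemma A.2, $w[m,t)>\eta$. The patience then becomes $t$, so different Resumes have disjoint windows. There are at most $\gamma/\eta\le N$ of them. ∎

*Proof of Theorem 3.1(i).* A zero threshold has zero risk, so consider $t$ with $x_{t+1}>0$. Let $k$ be the counter in round $t$. We claim that
$$R_t(x_{t+1})\le\alpha-\eta-k\omega.\tag{2}$$
If $x_{t+1}=x_t$, this follows from the failure of the Reset condition and $e_t\le g_t$. If $x_{t+1}>x_t$, then $R_t(x_{t+1})\le b+\eta$, and (2) follows from $k\omega\le\varepsilon-16\eta$.

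Every change other than a Reset has size at most $1/N$. By (1),
$$R_{t+1}(x_{t+1})\le R_t(x_{t+1})+\frac\gamma N+\sum_{i=1}^kw_{t-t_i}.$$
After the Reset at $t_i$, no Step occurs before round $2t_i$. Since $x_{t+1}>0$, we have $t-t_i\ge t_i\ge m_0$. The last sum is therefore at most $k\omega$, and (2) gives $R_{t+1}(x_{t+1})\le\alpha$. ∎

*Proof of part (ii).* Let $K<4\gamma/\varepsilon$ be the number of Resets. At most $(K+1)N$ Steps have length exactly $1/N$. Every shorter Step ends a climb, and there are at most $K+N+1$ climbs. Including the Resets, the number of changes is at most
$$(K+1)N+(K+N+1)+K\le(K+2)(N+2).\qquad∎$$

*Proof of part (iii).* By Lemma A.3 there is a last climb, after which the procedure holds some $\hat x$ forever. If $\hat x<1$, the Resume condition always fails during this hold, so
$$R_t(\hat x)\ge\alpha-\varepsilon+g_t-e_t\ge\alpha-\varepsilon.$$
Summability of $w$ gives $R_t(\hat x)\to R(\hat x)$. Together with part (i), this proves both bounds. ∎

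*Proof of part (iv).* If $w[m_0,\infty)\le\eta$, Lemma A.3 excludes all Resets and Resumes. There is then one climb, with at most $N$ changes.

For the second claim, put $H=(N+1)M$. Consider a Reset or Resume at $t$, with reference Step $s$ and patience $m$. Since $w[m,t)>\eta\ge w[M,\infty)$, we have $m<M$ and hence $s<H$.

Suppose that $t\ge4H$. The threshold is constant on $[H,t]$, so (1) gives
$$|\hat R_t(x_t)-\hat R_{2H}(x_t)|\le w[H,\infty)+e_{2H}+e_t\le3e_{2H}\le g_{2H}-g_t.$$
Rounds $2H$ and $t$ have the same counter. In the Resume case, they also belong to the same hold. The triggering condition therefore already held in round $2H$. This would have reset the positive threshold or ended the hold, a contradiction.

All restarts thus occur before $4H$. The last climb has patience below $4H$ and ends by round $4(N+1)H$. ∎

### A.3 Lower bound proofs

Let $\theta=1/32$. For $z\in[0,1]$, use the loss
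$$\ell(z,x)=\max\left\{z\min(1,x/\theta),\ \frac{(x-1+\theta)_+}{\theta}\right\}.$$
It satisfies the conditions of Section 2.1, and it is nondecreasing and 1-Lipschitz in $z$.

Let $G\ge0$ be a function of the history that vanishes on constant histories. *Population $G$* takes $\mathcal D(h)$ to be the point mass at
$$\min\{1,\ (\alpha-2\varepsilon)_++G(h)\}.$$
It has profile $w$ whenever $|G(a)-G(a')|\le\sum_jw_j|a_j-a'_j|$. We run the procedure on all these populations with the same internal randomness, and use three facts.

**(F1)** If $G(h_t)>2\varepsilon$ and round $t$ is safe, then $x_t<\theta$. Otherwise the risk would be at least $\min\{1,\alpha-2\varepsilon+G(h_t)\}>\alpha$.

**(F2)** An $\varepsilon$-tight run has $\hat x>1-\theta$, because $R(x)\le(\alpha-2\varepsilon)_+<\alpha-\varepsilon$ for $x\le1-\theta$. Consequently, for a valid procedure and all sufficiently large deterministic $d$,
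$$\mathbb P(x_t\ge1-\theta\text{ for all }t\ge d)\ge1-2\delta.$$

**(F3)** If $G'=G$ along the run on $G$ in all rounds before $t$, the two runs choose the same thresholds through round $t$. This follows by induction, since they receive the same observations.

*Proof of Theorem 3.3.* Put $K=\lfloor\gamma/(32\varepsilon)\rfloor\ge\gamma/(64\varepsilon)$ and $A_d(h_t)=\frac1d\sum_{j=d}^{2d-1}x_{t-j}$. Define
$$G_0(h_t)=\frac\gamma4(x_t-x_{t-1})_+,\qquad G_i=G_{i-1}+4\varepsilon\,(A_{d_i}-A_{2d_i})_+\quad(1\le i\le K).$$
Call the run on $G_i$ *run $i$*. Set $d_0=0$, and successively choose integers $d_i>\max\{2d_{i-1},6K\varepsilon/\omega\}$. By (F2), we can take $d_i$ so large that, with probability at least $1-2\delta$, run $i-1$ satisfies
$$x_{d_i}>\frac34,\qquad\frac1{d_i}\sum_{t=1}^{d_i}x_t>\frac34.\tag{3}$$

All these populations are admissible. The term $G_0$ has weights $w_0=w_1=\gamma/4$. The $i$th added term has the nonincreasing profile
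$$\frac{4\varepsilon}{d_i}\mathbf 1\{j<2d_i\}+\frac{2\varepsilon}{d_i}\mathbf 1\{j<4d_i\}.$$
The total weight is at most $\gamma/2+16K\varepsilon\le\gamma$, and each weight with $j\ge2$ is at most $\sum_i6\varepsilon/d_i\le\omega$.

Call $i$ *good* if (3) holds in run $i-1$ and run $i$ is safe. This has probability at least $1-3\delta$. The $i$th term vanishes for $t\le d_i$, so runs $i-1$ and $i$ agree through $d_i$. If $i$ is good, that term exceeds $3\varepsilon$ in round $2d_i$, and (F1) gives $x_{2d_i}<\theta$. Run $K$ agrees with run $i$ through $2d_i$, so it also has $x_{d_i}>3/4$ and $x_{2d_i}<\theta$.

By Markov's inequality, with probability at least $1-7\delta$, at least $K/2$ indices are good and run $K$ is safe. Run $K$ then contains at least $K/2$ disjoint falls, each preceded by a rise from below $\theta$ to above $3/4$. Since $G_K\ge G_0$, (F1) shows that $\max(x_t,\theta)$ increases by at most $8\varepsilon/\gamma$ per round. The number of changes is at least
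$$\frac K2\cdot\frac{23}{32}\cdot\frac\gamma{8\varepsilon}\ge\frac{\gamma^2}{1500\,\varepsilon^2}.\qquad∎$$

The retreats above may begin at widely dispersed random times. For Theorem 3.2, we force one abrupt retreat and use its echoes to time all the others.

*Proof of Theorem 3.2.* Suppose that a valid procedure exists. Put
$$K=\lceil16\varepsilon/\omega\rceil,\qquad L=2K,\qquad y_p=\frac1L\sum_{j=0}^{L-1}x_{p-j}.$$
Note that $y_p=0$ for $p\le0$.

**Step 1: The populations.** We use integers $U\ge(K+3)L$, $d_0=0$, $d_i\ge d_{i-1}+6U$ for $1\le i\le K$, and $d\ge3d_K$. Define
$$\begin{aligned}
G_0(h_t)&=32\varepsilon\big(y_{t-2U}-\min\{x_t,x_{t-1}\}-\theta\big)_++4\varepsilon\big(y_{t-3U}-y_{t-4U}\big)_+,\\
G_i(h_t)&=G_{i-1}(h_t)+4\varepsilon\big(y_{t-d_i-U}-y_{t-d_i}-\tfrac18\big)_+,\\
G^c(h_t)&=G_K(h_t)+32K\varepsilon\,(S_{t-d}-c)_+,
\end{aligned}$$
where $c\in[1/6,2/3]$ and
$$S_p=\frac1K\sum_{i=1}^K\big(y_{p-U-iL}-y_{p+d_i}\big).$$

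These functions vanish on constant histories. Apart from lags $0$ and $1$, they use disjoint blocks of $L$ consecutive lags, starting at
$$2U,\quad3U,\quad4U,\quad d_i,\quad d_i+U,\quad d-d_i,\quad d+U+iL\qquad(1\le i\le K).$$
Each block has total weight at most $32\varepsilon$, spread evenly, so each of its lags has weight at most $32\varepsilon/L\le\omega$. The total weight, including lags $0$ and $1$, is at most
$$104\varepsilon+8K\varepsilon+64K\varepsilon\le176\varepsilon+\frac{1152\,\varepsilon^2}{\omega}\le\gamma.$$
The last inequality uses $\varepsilon\le\sqrt{\gamma\omega}/200\le\gamma/200$. All these populations thus belong to the class and have finitely supported profiles.

Call the run on $G\equiv0$ the *null run*, and the run on $G_i$ *run $i$*. Say that a run is *settled from $s$* if $x_t\ge1-\theta$ for all $t\ge s$. By (F2), we can choose $U,d_1,\dots,d_K,d$ in this order so that each of the following has probability at least $1-2\delta$:

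- the null run is settled from $U-L$;
- run $i-1$ is settled from $d_i-L$, for each given $i$;
- run $K$ is settled from $d$.

**Step 2: One abrupt retreat.** Let $E$ be the event that the null run is settled from $U-L$ and run $0$ is safe. Then $\mathbb P(E)\ge1-3\delta$. We work on $E$.

Along the null run, $G_0(h_t)=0$ for $t\le3U$. By (F3), run $0$ agrees with it through $3U$. Hence $y_p\ge1-\theta$ for $U\le p\le3U$ in run $0$.

Let $T$ be the first round after $3U$ in which run $0$ has $x_t<7/8$. In round $4U$, the second term of $G_0$ equals $4\varepsilon y_U>2\varepsilon$. Thus (F1) gives $T\le4U$.

For $T\le t\le5U$, whenever $\min\{x_t,x_{t-1}\}<7/8$, the first term of $G_0$ exceeds
$$32\varepsilon\left(1-\theta-\tfrac78-\theta\right)=2\varepsilon.$$
By (F1) and induction from $t=T$, we get $x_t<\theta$ throughout $[T,5U]$. Therefore
$$y_p\ge\tfrac78\quad(U\le p<T),\qquad y_p\le\theta\quad(T+L\le p\le T+2L).\tag{4}$$
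The term added in $G_i$ vanishes for $t\le d_i$. All of runs $0,\dots,K$ therefore agree through $5U$, and (4) holds in each of them.

**Step 3: Synchronized retreats.** Call $i$ *good* if run $i-1$ is settled from $d_i-L$ and run $i$ is safe. Each index is good with unconditional probability at least $1-3\delta$.

In round $d_i+p$, the term added in $G_i$ equals $4\varepsilon(y_{p-U}-y_p-1/8)_+$. It is zero for $p\le U$, since then $y_{p-U}=0$. It is also zero for $U<p<T$, by (4). Thus runs $i-1$ and $i$ agree through $d_i+T$.

For $T+L\le p\le T+2L$, we have $U\le p-U<T$. By (4), the added term is then at least
$$4\varepsilon\left(\tfrac78-\theta-\tfrac18\right)>2\varepsilon.$$
For good $i$, the agreement of the runs and (F1) give
$$y_{d_i+p}\ge1-\theta\quad(0\le p\le T),\qquad y_{d_i+T+2L}\le\theta\tag{5}$$
in run $i$. Run $K$ agrees with run $i$ through $d_i+5U$, so (5) also holds in run $K$.

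**Step 4: The echoes coincide.** Let $E'$ be the event that $E$ holds, at most $K/8$ indices are not good, and run $K$ is settled from $d$. Markov's inequality and a union bound give
$$\mathbb P(E')\ge1-3\delta-24\delta-2\delta=1-29\delta.$$
Work on $E'$ and evaluate $S_p$ along run $K$. For $p\le0$, we have $S_p\le0$. For $0<p\le T$, (5) gives
$$S_p\le\theta+\tfrac18<\tfrac16.$$
For $p=T+2L$, every index $p-U-iL$ lies in $[U,T)$. Hence (4) and (5) give
$$S_{T+2L}\ge\tfrac78-\theta-\tfrac18>\tfrac23.$$

For each $c\in[1/6,2/3]$, the first $p$ with $S_p>c$, denoted $p_c$, therefore lies in $(T,T+2L]$. By (F3), the run on $G^c$ agrees with run $K$ through round $d+p_c$. In that round its threshold is at least $1-\theta$. By (F1), it is unsafe unless $32K\varepsilon(S_{p_c}-c)\le2\varepsilon$. Safety thus requires
$$c\in\bigcup_{p=T+1}^{T+2L}\left[S_p-\frac1{16K},\ S_p\right).$$
This set does not depend on $c$. Its length is at most $2L/(16K)=1/4$, which is half the length of $[1/6,2/3]$.

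Average over $c$ uniform on that interval. By Fubini's theorem, there is a deterministic $c$ for which the run on $G^c$ is unsafe with probability at least $(1-29\delta)/2>\delta$. This contradicts validity. ∎

*Proof of Corollary 3.4.* The class in (a) contains $\mathcal P(\gamma,\omega,2)$ and is contained in $\mathcal P(\gamma,\bar w_{m_0},m_0)$ for every $m_0\ge2$. The lower bound is trivial for $\omega=0$ and follows from Theorem 3.2 otherwise. The upper bound follows from Theorem 3.1 by letting $m_0\to\infty$.

In (b), monotonicity gives $w_j\le\gamma/(j+1)$. Assumption 2.2 therefore holds with $\omega=\varepsilon^2/(8\gamma)$ and $m_0=\lceil8\gamma^2/\varepsilon^2\rceil+1$. Then $\sqrt{2\gamma\omega}=\varepsilon/2$ and $\eta=\varepsilon/32$. Theorems 3.1 and 3.3 give the two bounds. ∎

### A.4 Quantile extension proofs

*Proof of Theorem 4.1.* For loss CDFs $F$ and $F'$,
$$|R_\psi(F)-R_\psi(F')|\le B\int_0^1|F^{-1}(p)-F'^{-1}(p)|\,dp=B\,W_1(F,F').$$
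Thus (1) holds with weights $Bw$. With at least $B^2n_t$ samples, the proof of Lemma A.1 gives $W_1$ error at most $e_t/B$, and hence risk error at most $e_t$. The true and empirical risk curves remain continuous, nondecreasing and zero at $x=0$. Appendix A.2 uses no other properties of the risk.

For the $\beta$-CVaR, we have $B=1/(1-\beta)$. Take the populations of Appendix A.3 with parameters $(B\gamma,B\omega)$. Replace each point mass at $z$ by the distribution with mass $1-\beta$ at $z$ and mass $\beta$ at $0$. This divides the lag profile by $B$. Since $\ell(0,x)\le\ell(z,x)$, the new CVaR equals the original risk $\ell(z,x)$.

The new observations can be simulated from $z$. A valid CVaR procedure would therefore give a valid expected-risk procedure on the point-mass populations, with the same law of thresholds. The proofs of Theorems 3.2 and 3.3 use validity only on those populations, so both conclusions transfer. ∎
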